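\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\NN}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\TT}{\mathcal T}
\newcommand{\wh}{\widehat}
\newcommand{\Gh}{{\widehat G}}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Learning deep convolution operators]{Learning deep convolution
operators on Abelian groups from logarithmically many examples}
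\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how to learn operators that alternate convolutions on a finite
Abelian group of order $N$ with pointwise nonlinearities, as Fourier neural
operators do. The kernels are global, the width is arbitrary, and the
activations are unknown Lipschitz functions. For any fixed depth, norm bound
and accuracy, we prove that every such operator can be learned in polynomial
time from $O(\log N)$ noisy input/output pairs. The error is measured on white
noise, and no genericity or identifiability condition is needed. The training
inputs are chosen in advance, and each is white noise plus a bounded number of
pure tones. If the tones are removed, a bounded number of pairs still contains
enough information. However, already at depth two, low-degree polynomial
estimators then need about $\sqrt N$ pairs for the ReLU activation, and more
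than any prescribed power of $N$ for a suitable activation. The two input laws
have the same covariance.
\end{abstract}
\maketitle

\section{Introduction}
Operator learning estimates a map between function spaces from input/output
pairs. Each pair may cost an experiment or a numerical simulation, so one wants
to use few of them. Translation invariance helps. A convolution is diagonal in
the Fourier basis, and one broadband input probes all its eigenvalues at once.
Magnani, De Vito, Hennig and Rosasco \cite{MDHR} analyze ridge regression for
convolutions on compact Abelian groups, and relate its accuracy to the
localization of the inputs in space and frequency. The models used in practice,
such as Fourier neural operators \cite{FNO}, alternate convolutions with
nonlinearities. The Fourier transform does not diagonalize them, and least
squares is no longer convex.

We ask whether few examples and an efficient algorithm remain compatible at
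every depth. On an Abelian group of order $N$, we observe
\[
Y_i=F(X_i)+\epsilon_i,\qquad
F(x)=\sigma_L\bigl(w_L*\cdots\sigma_2(w_2*\sigma_1(w_1*x))\cdots\bigr),
\]
or a version of this model with many channels. Each kernel has $N$ free
parameters. We show that $O(\log N)$ pairs suffice for a polynomial-time
algorithm if the inputs combine a broadband and a frequency-localized
component.

\subsection{Related work}
The question lies between several lines of research.

\noindent\textbf{Operator learning.}
Rates for operators that are linear in an unknown kernel are proved in
\cite{MDHR,ZWL}, and the benefit of choosing the inputs of a linear operator is
studied in \cite{ST}. Sample complexity bounds for Fourier neural operators
appear in \cite{KLM,CSW}; see \cite{BFN} for a survey. These are statistical
results and do not supply an efficient training algorithm.

\noindent\textbf{Efficient learning of networks.}
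There are algorithms for one convolutional layer \cite{GKM}, for one hidden
layer with queries \cite{CKMq}, and for functions of a bounded number of linear
forms \cite{CKM,DKKTZ}. Their sample bounds are polynomial in the dimension.
In our setting the depth is any constant, and one output value can depend on
$N$ independent linear forms in each channel. Regression on Hermite
polynomials applies, but uses $N^{O(1/\alpha)}$ pairs for squared error
$\alpha$. We know of no earlier polynomial-time algorithm for this class with
$N^{o(1)}$ pairs, even at depth two.

\noindent\textbf{Nonlinear system identification.}
Wiener and Volterra kernels are classically measured by correlation with white
noise \cite{LS} or with sums of sinusoids \cite{VS,BTC}. It is also classical
that random multisines imitate Gaussian noise for Volterra systems \cite{PS}.
Our measurements build on these ideas. The model with one nonlinearity between
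two filters is the Wiener--Hammerstein system \cite{SchT}. What is new here is
that a kernel with $N^k$ entries, coming from an arbitrary deep network, is
reconstructed from $O(\log N)$ of its lines.

\noindent\textbf{Dense constraint satisfaction.}
The reconstruction uses exhaustive sampling \cite{AKK}, low-rank and weak
regularity arguments \cite{FK,FKKV}, and the Frank--Wolfe method \cite{FW}.
The logarithm has the same origin as in the Alon--Roichman theorem on random
Cayley graphs \cite{AR}.

\noindent\textbf{Computational lower bounds.}
We use the low-degree model of estimation and the cumulant method of Schramm
and Wein \cite{SW}. Vanishing moments are a known source of hardness for
single-index models \cite{DPLB}. Statistical query lower bounds for networks
with symmetries are given in \cite{KLLJW}.

\subsection{Contribution}
Our main result is Theorem~\ref{thm:main}. For fixed depth, norm bound and
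accuracy, the number of pairs behaves as follows.
\begin{center}
\begin{tabular}{llll}
training inputs & estimator & pairs &\\ \hline
white noise and tones & polynomial time & $O(\log N)$ & Theorem~\ref{thm:main}\\
white noise & unrestricted & $O(1)$ & Proposition~\ref{prop:info}\\
white noise & low degree & $\ge N^{r/2-1-o(1)}$ & Theorem~\ref{thm:low}
\end{tabular}
\end{center}
Here $r=3$ for ReLU, and $r$ is arbitrarily large for suitable activations.

The main theorem has three ingredients. First, the Wiener kernels of a deep
network are close, uniformly in $N$, to bounded mixtures of products indexed by
trees. Second, one input/output pair measures a whole line of a Wiener kernel
at constant signal-to-noise ratio. Third, a nearly best mixture of tree
products can be computed from logarithmically many lines.

\subsection*{Plan of the paper}
Section~\ref{sec:back} recalls the Fourier and Wiener expansions.
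Section~\ref{sec:model} presents the model and the estimator.
Section~\ref{sec:res} states the results and explains the role of
localization, and Section~\ref{sec:concl} concludes. All proofs are in the
appendix.

\subsection*{Notation}
We write $\avg$ for the uniform average over a finite set. For functions on
such a set, $\nor{\cdot}_p$ and $\scal\cdot\cdot$ refer to the uniform
probability. For matrices, $\nor\cdot$ is the operator norm and
$\nor\cdot_{\rm HS}$ the Hilbert--Schmidt norm. Constants $c,C$ may change from
line to line and never depend on the group.

\section{Background on Fourier and Wiener expansions}\label{sec:back}
Let $G$ be an Abelian group of order $N\ge2$, for instance the periodic grid
$(\mathbb Z/m\mathbb Z)^d$. Its characters are $e_\xi$, $\xi\in\Gh$. We set
\[
\wh x(\xi)=\scal{x}{e_\xi},\qquad (w*x)(t)=\avg_u w(u)x(t-u).
\]
Thus $x=\sum_\xi\wh x(\xi)e_\xi$, and convolution with $w$ multiplies $\wh x$
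by $\wh w$. A map $F:\R^G\to\R^G$ that commutes with translations is determined
by the functional $f(x)=F(x)(0)$, since $F(x)(t)=f(x(\cdot+t))$. We use capital
and small letters in this way throughout. If $X$ is stationary, then
$\E\nor{F(X)}_2^2=\E f(X)^2$.

For $K:\Gh^k\to\CC$ put
\[
K[x_1,\dots,x_k]=\sum_{\xi\in\Gh^k}K(\xi)\,\wh x_1(\xi_1)\cdots\wh x_k(\xi_k).
\]
Every polynomial on $\R^G$ is $p(x)=\sum_kK_k[x,\dots,x]$ for unique symmetric
functions $K_k$, called its \emph{Volterra kernels}.

Let $W$ be \emph{white noise}: the $W(t)$ are independent standard Gaussians.
Let $I_k(H)$ be the polynomial obtained by projecting $H[W,\dots,W]$ on the
Hermite polynomials of degree $k$. It depends only on the symmetrization of
$H$. Every $f$ with $\E|f(W)|^2<\infty$ has unique symmetric \emph{Wiener
kernels} $H_k^f$ such that
\begin{equation}\label{eq:parseval}
f=\sum_{k\ge0}I_k(H^f_k),\qquad \E|f(W)|^2=\sum_{k\ge0}k!\,\nor{H_k^f}_2^2 .
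\end{equation}
If $f$ is smooth with derivatives of polynomial growth, Gaussian integration by
parts gives
\begin{equation}\label{eq:stroock}
H^f_k(\xi)=\frac1{k!}\E\,\nabla^kf(W)[e_{\xi_1},\dots,e_{\xi_k}],\qquad
\E\sum_t|\partial_tf(W)|^2=\sum_kk\cdot k!\,\nor{H^f_k}_2^2,
\end{equation}
where derivatives are extended complex-multilinearly. See \cite{Janson} for
these facts.

A centered stationary Gaussian field $X$ has spectral measure
$\mu(\eta)=\E|\wh X(\eta)|^2$, and $\E\wh X(\eta)\wh X(\eta')=0$ unless
$\eta'=-\eta$. For a polynomial $p$, Wick's formula therefore gives
\begin{equation}\label{eq:wick}
\frac1{k!}\E\,\nabla^kp(X)[e_{\xi_1},\dots,e_{\xi_k}]
=\sum_{j\ge0}\frac{(k+2j)!}{k!\,j!\,2^j}
\int K_{k+2j}(\xi,\eta_1,-\eta_1,\dots,\eta_j,-\eta_j)\,d\mu^{\otimes j}(\eta).
\end{equation}
For $X=W$ the measure $\mu$ is uniform and the left side is $H_k^p(\xi)$.

\section{Learning deep convolution operators}\label{sec:model}
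We define the class of operators, the inputs, and the estimator.

\subsection{Statistical model}
Fix $B\ge1$. The class $\NN_0(B)$ consists of the identity of $\R^G$. The class
$\NN_{l+1}(B)$ consists of the maps
\[
F(x)=\sigma\Bigl(\sum_jw_j*F_j(x)\Bigr),\qquad F_j\in\NN_l(B),\qquad
\sum_j\nor{\wh w_j}_\infty\le B.
\]
The sum has any finite length and the kernels are real. The activation
$\sigma:\R\to\R$ acts pointwise, is $1$-Lipschitz, and satisfies
$|\sigma(0)|\le B$. It may differ from unit to unit and may be the identity.
This allows biases, skip connections and pointwise mixing of channels. In
particular, it covers Fourier neural operators on periodic grids with scalar
input and output and no positional encoding. By induction, each
$F\in\NN_L(B)$ commutes with translations, is $B^L$-Lipschitz for
$\nor\cdot_2$, and has $\nor{F(0)}_2\le C(L,B)$.

The learner knows $G$, $L$ and $B$. It generates inputs $X_1,\dots,X_n$ and
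receives outputs $Y_1,\dots,Y_n$. Given the learner's random choices, the
outputs are independent, the law of $Y_i$ depends only on $X_i$, and
\begin{equation}\label{eq:noise}
Y_i=F(X_i)+\epsilon_i,\qquad \E[\epsilon_i\mid X_i]=0,\qquad
\E[\nor{\epsilon_i}_2^2\mid X_i]\le B^2 .
\end{equation}
The noise may thus be as large as the signal at every point of $G$. The error
of an estimator $\wh F$ is measured on an independent white noise:
\[
\mathcal E(\wh F)=\E_W\nor{\wh F(W)-F(W)}_2^2 .
\]

\begin{exa}[Frequency localization]
A \emph{tone} is $Z=\sqrt2\,\re(\gamma e_d)$, where $d$ is uniform on $\Gh$ and
$\gamma$ is an independent circular complex Gaussian with $\E|\gamma|^2=1$.
Given $d$, it is a stationary Gaussian field with spectral measure
$(\delta_d+\delta_{-d})/2$. After averaging over $d$, it has the covariance of
white noise. This is a real Gaussian version of the frequency-localized inputs
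of \cite{MDHR}.
\end{exa}

\begin{exa}[White noise with tones]
For independent $W,Z_1,\dots,Z_M$, let
\begin{equation}\label{eq:input}
X^{(M)}=\frac1{\sqrt2}\Bigl(W+\frac1{\sqrt M}\sum_{j=1}^MZ_j\Bigr),\qquad
Z_j=\sqrt2\,\re(\gamma_je_{d_j}).
\end{equation}
This field is stationary and has the mean and covariance of white noise. The
number $M$ will not depend on $N$.
\end{exa}

\subsection{Tree kernels}
A family $\TT$ of nonempty subsets of $\{1,\dots,k\}$ is \emph{laminar} if any
two members are nested or disjoint. A \emph{tree kernel} is a function
\[
a(\xi_1,\dots,\xi_k)=\prod_{S\in\TT}u_S(\xi_S),\qquad \xi_S=\sum_{i\in S}\xi_i,
\]
where $\TT$ is laminar and $u_S:\Gh\to\CC$ satisfies $|u_S|\le1$. For $k=0$ it
is a constant of modulus at most one. By inserting factors equal to one, we may
take $\TT$ \emph{binary}: it contains $\{1,\dots,k\}$, and every member that is
not a singleton is the disjoint union of two members. Then $|\TT|=2k-1$.

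Let $\nor\cdot_*$ be the norm whose unit ball is the convex hull of the tree
kernels. It dominates $\nor\cdot_\infty$. Let $\PP(D,A)$ be the set of real
polynomials of degree at most $D$ whose Volterra kernels satisfy
$\nor{K_k}_*\le A$. Proposition~\ref{prop:approx} shows that networks are
approximated by these polynomials, with $D$ and $A$ independent of $N$.

\subsection{The estimator}\label{sec:est}
A \emph{line} in $\Gh^k$ is obtained by fixing all coordinates but one. To
measure $H_k^f$ on the line with fixed coordinates $d_1,\dots,d_{k-1}$, use
these as the first frequencies in \eqref{eq:input}, and draw all other
variables afresh. From the output $Y$, compute for every $\xi\in\Gh$
\begin{equation}\label{eq:T}
T(\xi)=c_kN\,\wh Y(\xi+d_1+\dots+d_{k-1})\,
\overline{\wh W(\xi)\gamma_1\cdots\gamma_{k-1}},\qquad
c_k=\frac{\sqrt2\,(2\sqrt M)^{k-1}}{k!}.
\end{equation}
Replace $T(\xi)$ by zero when its modulus exceeds a constant $R$.

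For each $1\le k\le D$, start from $\wh H_k=0$ and repeat a bounded number of
times the update
\begin{equation}\label{eq:fw}
\wh H_k\leftarrow(1-\lambda)\wh H_k+\lambda Aa .
\end{equation}
Here $a$ is a tree kernel that nearly maximizes $\re\scal{H^f_k-\wh H_k}{a}$.
Proposition~\ref{prop:search} finds it from $O(\log N)$ lines. Let $\wh H_0$ be
the mean of $\wh Y(0)$ over a bounded number of further pairs. The estimator is
the operator $\wh F$ associated with
\begin{equation}\label{eq:est}
\wh f=\re\sum_{k=0}^DI_k(\wh H_k).
\end{equation}

\section{Theoretical analysis of the learning error}\label{sec:res}

\subsection{Main results}
Running times count arithmetic operations on real numbers. The diagonalization
of a Hermitian matrix is counted as a polynomial-time operation.

\begin{thm}\label{thm:main}
For every $L,B\ge1$ and $\alpha>0$ there are constants $M$ and $C$ with the
following property. For every Abelian group $G$ of order $N\ge2$ and every
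$\tau\ge1$, a randomized algorithm generates
\[
n\le C\tau\log N
\]
inputs before seeing any output, each with the law \eqref{eq:input}. For every
$F\in\NN_L(B)$ and every noise satisfying \eqref{eq:noise}, it returns an
operator $\wh F$ such that
\[
\mathcal E(\wh F)\le\alpha\qquad\text{with probability at least }1-e^{-\tau}.
\]
The running time is at most $\tau^2N^C$, and $\wh F$ can be evaluated in time
$N^C$.
\end{thm}

The inputs are not independent, because some of them share frequencies.

\begin{rmk}
The test input may also be $v*W$, for a known real kernel with
$\nor{\wh v}_\infty\le B$. Apply the theorem to
$F(v*\cdot)\in\NN_{L+1}(B)$, and predict at $x$ with
$\E[\wh F(W)\mid v*W=x]$. By Jensen's inequality the error is at most $\alpha$.
\end{rmk}

Without tones there is no statistical obstruction.

\begin{prop}\label{prop:info}
Let the inputs be independent white noises, and let the $\epsilon_i$ be
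independent white noises scaled to variance at most $B^2$. For every
$\alpha>0$, some estimator using $C(L,B,\alpha)$ pairs has
$\mathcal E(\wh F)\le\alpha$ with probability at least $0.99$, for every $G$
and every $F\in\NN_L(B)$.
\end{prop}

That estimator searches a set of size $e^{CN}$. To see what low-degree methods
can do, let $U$ be a random orthogonal convolution with multiplier $\phi$. We
take $\phi(0)=1$ and $\phi(-\xi)=\overline{\phi(\xi)}$. The values on different
pairs $\{\xi,-\xi\}$, $\xi\neq0$, are independent. They are uniform on the unit
circle if $2\xi\ne0$, and uniform on $\{\pm1\}$ otherwise. For an activation
$\sigma$ and a standard Gaussian $g$, put
\[
F_U(x)=U^\top\sigma(Ux),\qquad
\mathcal E_0(\sigma)=\min_{a,b\in\R}\E(\sigma(g)-a-bg)^2 .
\]
If $\sigma$ is Lipschitz, then $F_U\in\NN_2(B)$ with $B=B(\sigma)$. The
predictor $x\mapsto a+bx$ attains the error $\mathcal E_0(\sigma)$ without any
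data. An estimator has \emph{degree at most $D$} if, for each $x$, the entries
of $\wh F(x)$ are polynomials of degree at most $D$ in the training data. The
dependence on $x$ is unrestricted.

\begin{thm}\label{thm:low}
Let $\sigma$ be continuous and piecewise linear, with finitely many pieces. Let
$r\ge3$, and suppose that the joint cumulants of $(g,\sigma(g))$ of every order
$j$ with $3\le j<r$ vanish. Let $Y_i=F_U(X_i)+\epsilon_i$, where all $X_i$ and
$\epsilon_i$ are independent white noises. There is $c=c(\sigma,r)>0$ such
that, if $D\geq1$ and
\begin{equation}\label{eq:few}
1\le n\le c\,N^{r/2-1}D^{-8r},
\end{equation}
then every estimator of degree at most $D$ satisfies
\[
\E\,\mathcal E(\wh F)\ge\mathcal E_0(\sigma)-o(1).
\]
The expectation is over $U$ and the data. The term $o(1)$ tends to zero as
$N\to\infty$, uniformly in $G$, $n$, $D$ and the estimator. For every $r$ there
is such an activation with $\mathcal E_0(\sigma)=1$.
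\end{thm}

The condition on cumulants is empty for $r=3$. Hence, for ReLU, estimators of
polylogarithmic degree need $\sqrt N$ pairs, up to logarithms, to improve on
$\mathcal E_0=\frac14-\frac1{2\pi}$. For odd activations, such as the hard
hyperbolic tangent, one can take $r=4$, and the bound becomes $N$.

\subsection{The role of localization}
Consider $F(x)=v*\sigma(u*x)$. Its second Wiener kernel is a multiple of
\[
\wh u(\xi)\,\wh u(d)\,\wh v(\xi+d).
\]
With white noise, each output frequency mixes $N$ entries of this kernel, so
each entry is seen at signal-to-noise ratio of order $1/N$. A tone puts a fixed
share of the input energy at one frequency $d$. The $N$ entries with this value
of $d$ then appear at distinct output frequencies, each at constant
signal-to-noise ratio. They link $\wh u(\xi)$ to $\wh v(\xi+d)$, and
$O(\log N)$ random values of $d$ make the graph of links an expander. The
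unknown factors $\wh u(d)$ are only $O(\log N)$ numbers, so they can be guessed
to constant precision in polynomial time. At greater depth, the same idea
determines the factors of a tree kernel one at a time, from the root to the
leaves.

The broadband component is also needed. A sum of $M$ tones reveals at most $2M$
eigenvalues of a linear convolution. With such inputs alone, order $N/M$ pairs
are necessary even in the linear case.

\subsection{Discussion}
The rates of \cite{MDHR} depend on the input law through its power spectrum
$\E|\wh X(\xi)|^2$. The inputs of Theorems~\ref{thm:main} and \ref{thm:low}
have the same power spectrum. In the nonlinear problem, the localization of
individual inputs has an effect that this quantity does not record, and the
effect is computational.

The results have limitations. The constant $C$ in Theorem~\ref{thm:main} is very
large and appears in the exponent of the running time, so the algorithm is not
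proposed for practical use. The estimator predicts outputs and does not recover
the weights, which need not be identifiable. Theorem~\ref{thm:low} is a
statement about polynomial estimators. Logarithmic degree is a standard model
for spectral and iterative methods \cite{SW}, but the theorem does not exclude
every polynomial-time algorithm.

\section{Conclusion}\label{sec:concl}
At any fixed depth, norm bound and accuracy, convolutional networks on finite
Abelian groups can be learned in polynomial time from a logarithmic number of
examples. A bounded number of tones in each input makes this possible. It
remains open whether the exponent of the running time can be made independent
of the accuracy. Other open cases are stationary test laws with unbounded
spectral density and non-Abelian groups.

\appendix
\section{Proofs}

\subsection{Functional tools}

\begin{lem}\label{lem:tree}
The norm $\nor\cdot_*$ does not increase if one permutes the variables, fixes
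some of them, or multiplies by $u(\xi_1+\dots+\xi_k)$ with $|u|\le1$. Also
$\nor{K\otimes K'}_*\le\nor K_*\nor{K'}_*$. For a polynomial $p$ of degree at
most $D$, the quantities $\max_k\nor{K_k}_*$ and $\max_k\nor{H^p_k}_*$ are equal
up to a factor depending only on $D$.
\end{lem}
\begin{proof}
Each operation preserves tree kernels. For instance, fixing the variables in
$I$ replaces each $S$ by $S\setminus I$ and translates $u_S$. The new family is
laminar, repeated sets are merged, and empty sets give constants. For the last
claim, use \eqref{eq:wick} with uniform $\mu$. It is a triangular system with
unit diagonal, and each integral has norm at most $\nor{K_{k+2j}}_*$.
\end{proof}

\begin{lem}\label{lem:mom}
Let $x_1,\dots,x_k$ be real, centered, jointly stationary Gaussian fields with
$\E x_i(0)^2\le1$. For every $K:\Gh^k\to\CC$ and every integer $q\ge1$,
\[
\E|K[x_1,\dots,x_k]|^{2q}\le(2qk-1)!!\,\nor K_\infty^{2q}.
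\]
\end{lem}
\begin{proof}
By stationarity, Cauchy--Schwarz and Parseval,
$\sum_{\xi,\eta}|\E\,\wh x_i(\xi)\wh x_j(\eta)|\le1$. Expand the power, using
$\overline{\wh x_i(\xi)}=\wh x_i(-\xi)$, and apply Wick's formula. Each pairing
contributes at most $\nor K_\infty^{2q}$.
\end{proof}

The next lemma shows that the tree structure survives a nonlinearity.

\begin{lem}\label{lem:comp}
Let $p\in\PP(D,A)$ and $\delta>0$. Let $\varphi:\R\to\R$ be smooth, with
$|\varphi(0)|\le b_0$ and $\sup|\varphi^{(j)}|\le b_j$ for $j\ge1$. There is
$q\in\PP(D',A')$ with $\E(\varphi(p(W))-q(W))^2\le\delta^2$, where $D',A'$
depend only on $D,A,\delta$ and $(b_j)$.
\end{lem}
\begin{proof}
Let $h=\varphi\circ p$. By \eqref{eq:stroock} and Lemma~\ref{lem:mom},
\[
\sum_kk\cdot k!\,\nor{H_k^h}_2^2\le b_1^2\,\E\sum_t|\partial_tp(W)|^2
\le b_1^2D\,\E p(W)^2\le C.
\]
Thus $q=\sum_{k\le D'}I_k(H^h_k)$ has the required accuracy if
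$D'\ge C/\delta^2$. By Lemma~\ref{lem:tree} it remains to bound
$\nor{H_k^h}_*$ for $k\le D'$. The case $k=0$ follows from
$|h|\le b_0+b_1|p|$.

Let $k\ge1$. By the chain rule, $\nabla^kh(W)[e_{\xi_1},\dots,e_{\xi_k}]$ is a
sum of boundedly many terms
\[
\psi\sum_{\eta\in\Gh^m}K(\xi,\eta)\wh W(\eta_1)\cdots\wh W(\eta_m),
\qquad \psi=\varphi^{(j)}(p(W)),
\]
with $1\le j\le k$ and $m\le kD$. Here $K$ is a tensor product of $j$ Volterra
kernels of $p$ with permuted variables, so $\nor K_*\le A^j$. The expectation of
this term is $\sum_\eta c(\eta)K(\xi,\eta)$, where
$c(\eta)=\E[\psi\,\wh W(\eta_1)\cdots\wh W(\eta_m)]$. Each $K(\cdot,\eta)$ has
norm at most $A^j$ by Lemma~\ref{lem:tree}. Finally, by duality and
Lemma~\ref{lem:mom},
\[
\sum_\eta|c(\eta)|=\sup_{\nor J_\infty\le1}
\bigl|\E\bigl[\psi\,J[W,\dots,W]\bigr]\bigr|\le Cb_j .
\]
Now \eqref{eq:stroock} gives $\nor{H_k^h}_*\le C$.
\end{proof}

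\subsection{Probabilistic tools}
The law of $X^{(M)}$ is far from white noise in total variation when $N$ is
large. Nevertheless, the approximations above remain valid under it.

\begin{lem}\label{lem:lind}
Let $\varphi$ be as in Lemma~\ref{lem:comp}, let $p,q\in\PP(D,A)$, and put
$\Psi=(\varphi\circ p-q)^2$. Then
$|\E\Psi(X^{(M)})-\E\Psi(W)|\le CM^{-1/2}$, with $C$ depending only on $D,A$
and $b_0,\dots,b_3$.
\end{lem}
\begin{proof}
We use Lindeberg's method. Replace the tones in \eqref{eq:input}, one at a time,
by independent white noises. The final field is a white noise. One replacement
compares the values of $\E\Psi(x+z/\sqrt{2M})$ for a tone $z$ and for a white
noise $z$, where $x$ is independent of $z$. The two choices have the same mean
and covariance, so the Taylor terms of order at most two have the same
expectation.

For $0\le s\le1$, the third derivative of $s\mapsto\Psi(x+sz)$ is bounded by a
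fixed polynomial in the quantities $|K[x,\dots,x,z,\dots,z]|$, where $K$ runs
over the Volterra kernels of $p$ and $q$. Given all the frequencies, $x$ and $z$
are independent stationary Gaussian fields of variance at most one. By
Lemma~\ref{lem:mom}, the expected remainder is at most $CM^{-3/2}$. Sum over the
$M$ replacements.
\end{proof}

\begin{prop}\label{prop:approx}
For all $L,B$ and $\delta>0$ there are $D,A,M_0$ such that every
$F\in\NN_L(B)$, on every $G$, admits $p\in\PP(D,A)$ with
\[
\E(f(X)-p(X))^2\le\delta^2
\]
for $X=W$ and for $X=X^{(M)}$ with any $M\ge M_0$.
\end{prop}
\begin{proof}
We use induction on $L$. For $L=0$, $f$ is linear with kernel $K_1=1$.

Let $F=\sigma(\sum_jw_j*F_j)$. Approximate each $f_j$ by some
$p_j\in\PP(D,A)$ with accuracy $\delta/(4B)$, and set $P=\sum_jw_j*P_j$.
Convolution multiplies a Volterra kernel by $\wh w_j(\xi_1+\dots+\xi_k)$, so
$p\in\PP(D,BA)$. By stationarity, Parseval and Minkowski's inequality,
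$\sigma\circ p$ is within $\delta/4$ of $f$ in $L^2$ under each of the laws.

Mollify $\sigma$ at scale $\delta/4$. This gives $\varphi$ with
$\sup|\varphi-\sigma|\le\delta/4$ and with bounds $b_j$ depending only on
$j,\delta,B$. Lemma~\ref{lem:comp} gives $q$ within $\delta/4$ of
$\varphi\circ p$ under white noise. By Lemma~\ref{lem:lind}, it is within
$\delta/2$ under $X^{(M)}$ once $M$ is large. Hence $q$ approximates $f$ as
required, and all constants depend only on $L,B,\delta$.
\end{proof}

We say that we have \emph{$(R,\delta)$-access} to $H:\Gh^k\to\CC$ if, for each
$i\le k$, there is a function $H^{(i)}$ with $\nor{H^{(i)}-H}_1\le\delta$ and the
following property. A call to a line in direction $i$ returns a random function
on that line, bounded by $R$, whose mean is the restriction of $H^{(i)}$. Given
the lines, different calls are independent. Note that $|H^{(i)}|\le R$.

\begin{prop}\label{prop:access}
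For all $L,B,D$ and $\delta>0$ there are $M$ and $R$ such that, for every
$F\in\NN_L(B)$ and $1\le k\le D$, the truncated statistic \eqref{eq:T} gives
$(R,\delta)$-access to $H_k^f$ with one pair per call. Moreover
$|\E f(X^{(M)})-H_0^f|\le\delta$.
\end{prop}
\begin{proof}
Since $H_k^f$ is symmetric, it suffices to treat the first direction. Write
$X=X^{(M)}$ and $d=(d_1,\dots,d_M)$, with $M\ge D$. For a functional $h$ set
\[
\Theta h(\xi,d)=c_kN\,\E\bigl[h(X)\,
\overline{\wh W(\xi)\gamma_1\cdots\gamma_{k-1}}\bigm|d\bigr].
\]
Passing from $X$ to $X(\cdot+t)$ multiplies $\wh W(\xi)$ by $e_\xi(t)$ and
$\gamma_j$ by $e_{d_j}(t)$, and preserves their joint law. So replacing $f(X)$ by
$F(X)(t)$ in the definition of $\Theta f$ multiplies it by
$e_{\xi+d_1+\dots+d_{k-1}}(t)$. As the noise is centered, it follows that
$\E[T(\xi)\mid d]=\Theta f(\xi,d)$ before truncation.

Take $p$ from Proposition~\ref{prop:approx} with an accuracy $\delta'$ to be
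fixed, and let $M\ge M_0$.

\emph{The polynomial part.}
We have $N\overline{\wh W(\xi)}=\sum_tW(t)e_\xi(t)$. Also
$\E[\overline\gamma\,h(\gamma)]=\E\,\partial_\gamma h(\gamma)$ for the Wirtinger
derivative, and $\partial_{\gamma_j}X=e_{d_j}/(2\sqrt M)$. Integration by parts
gives
\[
\Theta p(\xi,d)=\frac1{k!}\E\bigl[\nabla^kp(X)[e_\xi,e_{d_1},\dots,e_{d_{k-1}}]
\bigm|d\bigr].
\]
This is given by \eqref{eq:wick} with
$\mu=\frac12\mathrm{unif}+\frac1{4M}\sum_l(\delta_{d_l}+\delta_{-d_l})$.
A draw from $\mu^{\otimes j}$ selects at most $j$ indices of tones. Except with
probability $(j^2+jk)/M$, these are distinct and at least $k$. In that case the
draw becomes uniform after averaging over $d_k,\dots,d_M$. Since the kernels of
$p$ are bounded,
\[
\Bigl|\avg_{d_k,\dots,d_M}\Theta p(\xi,d)-H_k^p(\xi,d_1,\dots,d_{k-1})\Bigr|
\le\frac{C(\delta')}M .
\]
The same argument with $k=0$ gives $|\E p(X)-\E p(W)|\le C(\delta')/M$.

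\emph{The remainder.}
Given $d$, the variables $\sqrt N\,\wh W(\xi)\prod_{j\in J}\gamma_j$ are
orthonormal, as $\xi$ runs over $\Gh$ and $J$ over the subsets of
$\{1,\dots,M\}$ of size $k-1$. By Bessel's inequality and the exchangeability of
the tones,
\[
\avg_{\xi,d}|\Theta(f-p)|^2\le c_k^2\binom M{k-1}^{-1}\E(f(X)-p(X))^2
\le C_k\delta'^2 .
\]
The constant $C_k$ does not depend on $M$, because
$\binom M{k-1}\ge(M/k)^{k-1}$. Also $\nor{H_k^f-H_k^p}_2\le\delta'$ by
\eqref{eq:parseval}. Choose first $\delta'$ and then $M$. The mean of $T$, as a
function of $(\xi,d_1,\dots,d_{k-1})$, is then within $\delta/2$ of $H_k^f$ in
$\nor\cdot_1$, and the claim on $H_0^f$ holds.

\emph{Truncation.}
We have $\E\avg_\xi N|\wh Y(\xi+d_1+\dots+d_{k-1})|^2=\E\nor Y_2^2\le C$, and
$\sqrt N\,\wh W(\xi)\gamma_1\cdots\gamma_{k-1}$ has bounded sixth moment.
H\"older's inequality gives $\E\avg_\xi|T(\xi)|^{3/2}\le C(M)$. Truncation
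therefore changes the mean by at most $C(M)R^{-1/2}$ in $\nor\cdot_1$. This is at
most $\delta/2$ for large $R$.
\end{proof}

\subsection{Finding a correlated tree kernel}
The following result makes no structural assumption on $H$.

\begin{prop}\label{prop:search}
Let $k,R\ge1$ and $\delta,\beta\in(0,1)$. Given $(R,\delta)$-access to
$H:\Gh^k\to\CC$, one can compute a tree kernel $a$ such that, with probability
at least $1-\beta$,
\[
\re\scal Ha\ge\max_{\nor K_*\le1}\re\scal HK-14k\delta .
\]
This takes $C\log N$ calls and time $N^C$, where $C=C(k,R,\delta,\beta)$. The
lines are drawn in advance, independently of $H$, and each is uniform among the
lines in its direction.
\end{prop}
\begin{proof}
Tree kernels are closed under conjugation, so we may maximize $\re\Lambda(a)$,
where $\Lambda(a)=\avg_\xi H(\xi)a(\xi)$. The maximum over the unit ball is
attained at a tree kernel $a^*=\prod_{S\in\TT}u^*_S(\xi_S)$ with $\TT$ binary. We
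run the construction below for each of the boundedly many binary families and
merge the resulting lists. So we may assume that $\TT$ is known.

Visit the $2k-1$ sets of $\TT$ in order of decreasing size. We keep a list whose
entries assign functions bounded by one to the sets already visited. It starts
with the empty assignment. After $j$ visits, call an entry \emph{good} if,
completed by the functions $u_S^*$ on the other sets, it gives a tree kernel $a$
with $\re\Lambda(a)\ge\re\Lambda(a^*)-7j\delta$.

Each visit uses new calls, shared by all entries, and replaces every entry by at
most $N^C$ extensions. We show that a good entry, fixed before the visit, has a
good extension with probability at least $1-\beta/(2k)$. Let $S$ be the set being
visited.

\emph{Step 1: only a few directions of $u_S$ matter.}
Suppose first that $S$ is the disjoint union of $S',S''\in\TT$, and fix
$i\in S'$. Use the coordinates
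\[
y=\xi_{S'},\qquad z=(\xi_l)_{l\in S''},\qquad
\omega=(\xi_l)_{l\notin S''\cup\{i\}},
\]
and write $\bar z=\xi_{S''}$. This change of variables is a bijection, and fixing
$(z,\omega)$ gives a line in direction $i$. If $u$ is assigned to $S$, the
completed kernel is
\[
a_u=\pi(y,z,\omega)\;u(y+\bar z)\;b(z)\;c(y,\omega).
\]
Here $\pi$ collects the sets strictly containing $S$, the factor $b$ collects the
subsets of $S''$, and $c$ collects the subsets of $S'$ and the sets disjoint from
$S$. All three are bounded by one. The factor $\pi$ is known, since its sets
have been visited. Define
\[
(\Gamma_\omega u)(y)=\avg_z\,(H^{(i)}\pi)(y,z,\omega)\,b(z)\,u(y+\bar z).
\]
Since $\bar z$ is uniform, the entries of this $N\times N$ matrix have modulus at
most $R/N$. Hence $\nor{\Gamma_\omega}_{\rm HS}\le R$.

If $S=\{i\}$, let $y=\xi_i$ and let $\omega$ be the other coordinates. Then
$a_u=\pi(y,\omega)u(y)c(\omega)$. In this case let $\Gamma_\omega$ be the
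functional $u\mapsto\avg_y(H^{(i)}\pi)(y,\omega)u(y)$, which obeys the same bound.

In both cases put $\Sigma=\avg_\omega\Gamma_\omega^*\Gamma_\omega$, so that
$\operatorname{Tr}\Sigma\le R^2$. Replacing $H$ by $H^{(i)}$ changes $\Lambda$ by
at most $\delta$ on every tree kernel. The Cauchy--Schwarz inequality then
removes the unknown factor $c$: for $|u|\le1$,
\begin{equation}\label{eq:swap}
|\Lambda(a_u)-\Lambda(a_{u_S^*})|\le2\delta+\scal{\Sigma\Delta}{\Delta}^{1/2},
\qquad\Delta=u-u_S^* .
\end{equation}

\emph{Step 2: estimating $\Sigma$.}
Draw $\omega_1,\dots,\omega_m$ and $z_1,\dots,z_s$ independently and uniformly.
Call each line $(z_j,\omega_l)$, and let $T_{lj}(y)$ be the answer. For numbers
$b_1,\dots,b_s$ in the unit disc, set
\[
(\wh\Gamma_lu)(y)=\frac1s\sum_{j=1}^sT_{lj}(y)\,\pi(y,z_j,\omega_l)\,b_j\,
u(y+\bar z_j),\qquad
\wh\Sigma=\frac1m\sum_{l=1}^m\wh\Gamma_l^*\wh\Gamma_l .
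\]
Each summand of $\wh\Gamma_l$ is a weighted shift of norm at most $R$. If
$b_j=b(z_j)$ for all $j$, then, given $\omega_l$, the summands are independent
with mean $\Gamma_{\omega_l}$. For a singleton, call each line $\omega_l$ a total
of $s$ times, and let $\wh\Gamma_l$ be the mean of the functionals
$u\mapsto\avg_yT_{lj}(y)\pi(y,\omega_l)u(y)$. These have the same properties, and
there are no $b_j$.

The mean of the $m$ matrices $\Gamma_{\omega_l}^*\Gamma_{\omega_l}$ has expected
squared Hilbert--Schmidt distance at most $R^4/m$ from $\Sigma$. Together with
Theorem~\ref{thm:tropp}, this gives, for the correct values $b_j$,
\[
\E\nor{\wh\Sigma-\Sigma}\le\frac{R^2}{\sqrt m}+CR^2\sqrt{\frac{\log(2N)}s}.
\]
Take $m$ to be a large constant and $s$ a large multiple of $\log N$. Then
$\nor{\wh\Sigma-\Sigma}\le\delta^2/2$ with probability at least $1-\beta/(2k)$.

Changing every $b_j$ by at most $\delta^2/(4R^2)$ changes $\wh\Sigma$ by at most
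$\delta^2/2$. We try all $(b_1,\dots,b_s)$ with entries in a net of the disc of
this precision. There are $C^s\le N^{C}$ choices. On the event above, one of them
satisfies
\begin{equation}\label{eq:right}
\nor{\wh\Sigma-\Sigma}\le\delta^2 .
\end{equation}

\emph{Step 3: listing the extensions.}
For each choice, let $\Pi$ be the spectral projection of $\wh\Sigma$ for the
eigenvalues above $2\delta^2$. Discard the choice if its rank exceeds
$R^2/\delta^2$. By Weyl's inequality and $\operatorname{Tr}\Sigma\le R^2$, a choice
satisfying \eqref{eq:right} is kept.

The unit ball of the range of $\Pi$ has a $(\delta/R)$-net of bounded size. For
each point $v$ of the net, minimize $\nor{\Pi u-v}_2$ over $\nor u_\infty\le1$ to
within $\delta/R$. This is a convex problem, solvable in polynomial time. List the
solution as an extension.

Assume \eqref{eq:right}, and take $v$ within $\delta/R$ of $\Pi u_S^*$. Since
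$u_S^*$ is feasible, the solution satisfies $\nor{\Pi\Delta}_2\le3\delta/R$. Using
$\nor\Delta_2\le2$ and $\nor{\wh\Sigma}\le R^2$, we get
\[
\scal{\Sigma\Delta}\Delta\le3\delta^2\nor\Delta_2^2+R^2\nor{\Pi\Delta}_2^2
\le21\delta^2 .
\]
By \eqref{eq:swap} this extension loses at most $7\delta$, so it is good.

\emph{Step 4: selection.}
The final list has at most $N^C$ tree kernels. Call $C\log N$ new independent
uniform lines in the first direction. For a kernel $a$ and an answer $T$, the
average of $Ta$ over the line is bounded by $R$, and its mean is within $\delta$ of
$\Lambda(a)$. By Hoeffding's inequality and a union bound, all the values
$\Lambda(a)$ are estimated within $2\delta$ with probability at least
$1-\beta/(2k)$. Return the kernel whose estimate has the largest real part. The
total loss is at most $7(2k-1)\delta+4\delta\le14k\delta$.
\end{proof}

\subsection{Error decomposition}

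\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first obtain probability $0.9$. By Proposition~\ref{prop:approx} and
Lemma~\ref{lem:tree}, there are constants $D,A\geq1$ and a polynomial $p$ of degree
at most $D$ with
\[
\E(f(W)-p(W))^2\le\alpha/2,\qquad\nor{H_k^p}_*\le A .
\]
Taking real parts and symmetrizing kernels do not increase the error. So
\eqref{eq:parseval} and \eqref{eq:est} give
\begin{equation}\label{eq:decomp}
\mathcal E(\wh F)\le\frac\alpha2+\sum_{k=0}^Dk!\,\mathcal D_k(\wh H_k),\qquad
\mathcal D_k(K)=\nor{H_k^f-K}_2^2-\nor{H_k^f-H_k^p}_2^2 .
\end{equation}
It suffices to make each $\mathcal D_k(\wh H_k)$ at most
$\alpha'=\alpha/(2(D+1)!)$.

Fix $k\ge1$ and a small $\delta$, and take $M,R$ from
Proposition~\ref{prop:access}. Every iterate $K$ of \eqref{eq:fw} has
$\nor K_\infty\le\nor K_*\le A$. Subtracting $K$ from the answers gives
$(R+A,\delta)$-access to $H_k^f-K$. Let $a$ be the kernel returned by
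Proposition~\ref{prop:search} on new calls, and let $K'=K+\lambda(Aa-K)$. If the
search succeeds, then
\begin{align*}
\mathcal D_k(K')&\le\mathcal D_k(K)-2\lambda\re\scal{H_k^f-K}{Aa-K}+4\lambda^2A^2\\
&\le\mathcal D_k(K)-2\lambda\re\scal{H_k^f-K}{H_k^p-K}+28\lambda Ak\delta
+4\lambda^2A^2\\
&\le(1-\lambda)\mathcal D_k(K)+28\lambda Ak\delta+4\lambda^2A^2 .
\end{align*}
Since $\mathcal D_k(0)\le\E f(W)^2\le C(L,B)$, after $J$ successful updates
\[
\mathcal D_k(\wh H_k)\le C(L,B)(1-\lambda)^J+28AD\delta+4\lambda A^2 .
\]
Choose $\delta$, $\lambda$ and $J$ so that this is at most $\alpha'$ and
$4\delta^2\le\alpha'$. These choices do not involve $M$ or $R$. With
$\beta=1/(20DJ)$, all the searches succeed with probability at least $0.95$.

For $k=0$, the variable $\wh Y(0)$ has bounded variance, and its mean is within
$\delta$ of $H_0^f$. A bounded number of pairs gives
$\mathcal D_0(\wh H_0)\le4\delta^2$ with probability at least $0.95$. By
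\eqref{eq:decomp}, $\mathcal E(\wh F)\le\alpha$ with probability at least $0.9$.

There are $DJ$ searches, hence $C\log N$ pairs and time $N^C$. All lines are
uniform and drawn in advance, so every input has the law \eqref{eq:input}. The
Volterra kernels of $\wh f$ are computed by inverting \eqref{eq:wick}, and $\wh F$
is then evaluated in time $N^C$.

For general $\tau$, make $O(\tau)$ independent runs with accuracy $\alpha/9$. With
probability at least $1-e^{-\tau}$, more than half of them are within
$\sqrt\alpha/3$ of $F$ in $L^2$ under white noise. Their mutual distances are given
by \eqref{eq:parseval}. Return a run that is within $2\sqrt\alpha/3$ of more than
half of the runs. Such a run exists and is within $\sqrt\alpha$ of $F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Write $\rho(F,F')^2=\E\nor{F(W)-F'(W)}_2^2$, and fix $\delta\in(0,1)$. A kernel with
$\nor K_*\le A$ is the mean of a random variable $Aa$, with $a$ a tree kernel. It is
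therefore within $A/\sqrt m$, in $\nor\cdot_2$, of an average of $m$ such terms.
Tree kernels of fixed order have uniform nets of any fixed precision and size
$e^{CN}$. By Proposition~\ref{prop:approx}, Lemma~\ref{lem:tree} and
\eqref{eq:parseval}, the class $\NN_L(B)$ contains a $\delta$-net for $\rho$ of size
at most $e^{C(\delta)N}$.

Let $v\le B^2$ be the noise variance. For $F'$ in the net, put
$\ell(F')=(\frac1n\sum_i\nor{Y_i-F'(X_i)}_2^2)^{1/2}$. This is a
$C(nN)^{-1/2}$-Lipschitz function of the underlying standard Gaussians, and
$\E\,\ell(F')^2=\rho(F,F')^2+v$. Suppose that $n$ exceeds a constant depending on
$L,B,\delta$. By Gaussian concentration and a union bound, with probability at
least $0.99$,
\[
\bigl|\ell(F')-(\rho(F,F')^2+v)^{1/2}\bigr|\le\delta
\]
for all $F'$ in the net. The minimizer of $\ell$ over the net then has
$\rho^2\le9\delta^2+4B\delta$. Take $\delta$ small.
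\end{proof}

\subsection{The lower bound}
In this subsection $|\cdot|$ is the Euclidean norm of a tensor, and a dot is the
bilinear Euclidean pairing. Constants may depend on $\sigma$ and $r$. Let
$\mathbf Z\in\R^{2nN}$ be the training data, and let $\nu$ be the law of
$(g,\sigma(g)+g')$ for independent standard Gaussians $g,g'$. The pairs
$((UX_i)(t),(UY_i)(t))$ are independent with law $\nu$, and are independent of $U$.

\begin{prop}\label{prop:phase}
Let $k\ge2$. Let $\zeta_0,\dots,\zeta_k\in\Gh$ have sum zero, and suppose that no
nonempty proper subfamily has sum zero. Put $\chi=\prod_l\phi(\zeta_l)$. Under
\eqref{eq:few}, with $c$ independent of $k$, every complex polynomial $h$ of degree
at most $D$ satisfies
\[
|\E\,\chi h(\mathbf Z)|^2\le C_kN^{-1/2}\,\E|h(\mathbf Z)|^2 .
\]
\end{prop}
\begin{proof}
Assume $\E|h(\mathbf Z)|^2=1$. Define symmetric tensors $Q_d$ by the formal series
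\[
\frac{\E[\chi e^{u\cdot\mathbf Z}]}{\E[e^{u\cdot\mathbf Z}]}
=\sum_{d\ge0}Q_d\cdot u^{\otimes d}.
\]
Multiplying by the denominator and comparing coefficients gives
\begin{equation}\label{eq:expand}
\E\,\chi h(\mathbf Z)=\sum_{d\le D}Q_d\cdot\E\,\nabla^dh(\mathbf Z).
\end{equation}
Here $Q_0=\E\chi=0$, because the $\zeta_l$ are nonzero and no two of them are
opposite.

\emph{Step 1: derivatives.} We claim that
\begin{equation}\label{eq:deriv}
|\E\,\nabla^dh(\mathbf Z)|\le\sqrt{d!}\,(CD^3)^d .
\end{equation}
Condition on $U$, change variables orthogonally, and use Jensen's inequality. This
reduces the claim to a vector with law $\nu^{\otimes nN}$. For $a\in\mathbb N^2$,
let $\psi_a$ represent the functional $q\mapsto\int\partial^aq\,d\nu$ on the
polynomials of degree at most $D$ in $L^2(\nu)$. Then $\psi_0=1$, and $\psi_a$ is
centered for $a\ne0$. By Lemma~\ref{lem:markov}, its norm is at most
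$(CD^3)^{a_1+a_2}$.

For a multi-index $\mathbf a=(a_{it})$ of order $d$, we have
$\E\,\partial^{\mathbf a}h=\E[h\prod_{i,t}\psi_{a_{it}}]$. Products with different
supports $\{(i,t):a_{it}\ne0\}$ are orthogonal, and at most $8^d$ multi-indices
share a support. Hence
$\sum_{\mathbf a}|\E\,\partial^{\mathbf a}h|^2\le8^d(CD^3)^{2d}$. Each derivative
occurs at most $d!$ times in $\nabla^dh$, which proves \eqref{eq:deriv}.

\emph{Step 2: cumulants.}
Let $\kappa_j\in(\R^2)^{\otimes j}$ be the $j$th Taylor coefficient of the cumulant
generating function of $\nu$. By analyticity, $|\kappa_j|\le C^j$. With $\mathbf 1_i$
and $\mathbf 1_t$ denoting coordinate vectors,
\[
\log\E[e^{u\cdot\mathbf Z}\mid U]=\sum_{j\ge1}M_j\cdot u^{\otimes j},\qquad
M_j=\kappa_j\otimes\sum_{i\le n,\ t\in G}
(\mathbf 1_i\otimes U^\top\mathbf 1_t)^{\otimes j}.
\]
The tensors $M_1$ and $M_2$ do not depend on $U$, because $U$ is orthogonal and
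fixes constants. They cancel in the ratio defining $Q_d$. By assumption $M_j=0$ for
$3\le j<r$. The identity
$\E[\chi e^S]/\E[e^S]=\sum_V\cum(\chi,S,\dots,S)/V!$, with $V$ copies of $S$, now
gives
\begin{equation}\label{eq:Q}
|Q_d|\le\sum_{V\ge1}\frac1{V!}\sum_{\substack{j_1+\dots+j_V=d\\ j_1,\dots,j_V\ge r}}
|\cum(\chi,M_{j_1},\dots,M_{j_V})| .
\end{equation}
We used that symmetrization does not increase the norm.

In the orthonormal Fourier basis, with a suitable sign convention, the entry of
$\sum_t(U^\top\mathbf 1_t)^{\otimes j}$ at $(\xi_1,\dots,\xi_j)$ is
$N^{1-j/2}\prod_l\phi(\xi_l)$ if $\sum_l\xi_l=0$, and is zero otherwise. A joint
cumulant of $V+1$ variables of modulus one is at most the number of ordered
partitions of $V+1$ points, hence at most $2^V(V+1)!$. Therefore
\begin{equation}\label{eq:cum}
|\cum(\chi,M_{j_1},\dots,M_{j_V})|^2\le C^d(V!)^2\,n^VN^{2V-d}\,\mathcal M .
\end{equation}
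Here $\mathcal M$ counts the assignments of frequencies to $d$ slots, arranged in
blocks of sizes $j_1,\dots,j_V$, such that each block sums to zero and the joint
cumulant of $\chi$ and the $V$ monomials in $\phi$ is nonzero.

\emph{Step 3: counting.} We claim that
\begin{equation}\label{eq:count}
\mathcal M\le(d+k+1)!\;N^{(d-k-1)/2-V+1}.
\end{equation}
Fix such an assignment, and add a block with the slots $\zeta_0,\dots,\zeta_k$.
Rotating one phase $\phi(\xi)$, or changing its sign if $2\xi=0$, preserves the law
of $\phi$. As the cumulant is nonzero, the slots with nonzero frequency can
therefore be matched in pairs with opposite frequencies. Such a matching defines a
multigraph on the $V+1$ blocks. It has no bridge: summing all slots on one side of a
bridge would show that its frequency is zero.

Choose the matching with the fewest components, and suppose that there are at least
two. If different components used disjoint sets of pairs $\{\xi,-\xi\}$, $\xi\ne0$,
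their monomials would be independent and the cumulant would vanish. So two components
contain edges with the same pair of frequencies. Rematch these two edges crosswise.
Neither was a bridge, so the two components merge. This contradiction shows that the
graph is connected.

Now delete the added block. No two of its slots were matched to each other. Every
remaining component was joined to a nonempty subfamily of the $\zeta_l$ with sum
zero, so there is only one component. It has $V$ vertices and at most $(d-k-1)/2$
edges. Given the matching, unmatched slots carry zero, and slots matched to the
added block are fixed. The frequencies on the edges outside a spanning tree
determine the others. There are at most $(d+k+1)!$ matchings, which proves
\eqref{eq:count}.

\emph{Step 4: summation.}
Put $\varrho=nN^{1-r/2}$. Since $V\le d/r$, we have
$(nN)^VN^{-d/2}\le\varrho^{d/r}$. Also $(d+k+1)!\le C_k2^dd!$, and \eqref{eq:Q} has
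at most $2^d$ terms. From \eqref{eq:Q}--\eqref{eq:count},
\[
|Q_d|\le C_kN^{(1-k)/4}\,C^d\sqrt{d!}\;\varrho^{d/(2r)} .
\]
By \eqref{eq:expand} and \eqref{eq:deriv},
\[
|\E\,\chi h(\mathbf Z)|\le C_kN^{-1/4}\sum_{d=1}^D
\bigl(CD^4\varrho^{1/(2r)}\bigr)^d .
\]
Under \eqref{eq:few} with $c$ small, the sum is at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Write $\sigma=\sum_ks_k\mathrm{He}_k$ in the monic Hermite polynomials. Then
$\mathcal E_0(\sigma)=\sum_{k\ge2}k!\,s_k^2$. The Wiener kernel of order $k$ of
$x\mapsto F_U(x)(t)$ is
\[
s_k\,e_{\xi_1+\dots+\xi_k}(t)\,\phi(\xi_1)\cdots\phi(\xi_k)\,
\phi(-\xi_1-\dots-\xi_k).
\]
We may assume that $\E\,\mathcal E(\wh F)$ is finite. The entries of the Wiener
kernels of $x\mapsto\wh F(x)(t)$ are then polynomials of degree at most $D$ in
$\mathbf Z$. For $k\ge2$, Proposition~\ref{prop:phase} applies to all but a fraction
$2^k/N$ of the points $\xi\in\Gh^k$. It gives
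$\E|\chi-h(\mathbf Z)|^2\ge1-C_kN^{-1/2}$ for every polynomial $h$ of degree at most
$D$. By \eqref{eq:parseval},
\[
\E\,\mathcal E(\wh F)\ge\sum_{k\ge2}k!\,s_k^2\,(1-2^k/N)_+\,(1-C_kN^{-1/2})_+ .
\]
The right side tends to $\mathcal E_0(\sigma)$ by dominated convergence. The last
assertion of the theorem follows from Lemma~\ref{lem:act}.
\end{proof}

\subsection{Technical results}

\begin{lem}\label{lem:markov}
Every polynomial $q$ on $\R^2$ of degree at most $D$ satisfies
$\int|\nabla q|^2d\nu\le CD^6\int|q|^2d\nu$.
\end{lem}
\begin{proof}
On a strip $I\times\R$ where $\sigma$ is affine, an affine shear turns $\nu$ into the
standard Gaussian measure restricted to the strip. So it suffices to prove the
inequality in one variable, for the weight $e^{-x^2/2}$ on a fixed interval $I$,
possibly unbounded.

Let $T=C_ID$ with $C_I$ large. Cut $I\cap[-T,T]$ into intervals $J$ of length
comparable to $1/T$. On each of them the weight is constant up to a bounded factor.
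The $L^2$ Markov inequality \cite{HST} states that
$\nor{q'}_{L^2(J)}\le CD^2|J|^{-1}\nor q_{L^2(J)}$. This bounds the part of the
integral over $I\cap[-T,T]$.

Fix a bounded interval $I_0\subset I\cap[-C_I,C_I]$. Expansion in the Legendre
polynomials of $I_0$ gives $|q'(x)|\le(C|x|)^D\nor{q'}_{L^2(I_0)}$ for $|x|\ge T$. For
large $C_I$ we have $\int_{|x|\ge T}(C|x|)^{2D}e^{-x^2/2}dx\le1$. So the rest of the
integral is at most a constant times the first part.
\end{proof}

\begin{lem}\label{lem:act}
For every $r\ge3$ there is a compactly supported, continuous, piecewise linear
$\sigma$ such that $(g,\sigma(g))$ has the same moments of order less than $r$ as a
pair $(g,g')$ of independent standard Gaussians.
\end{lem}
\begin{proof}
Let $m(\sigma)$ be the vector of moments $\E[g^a\sigma(g)^b]$ with $b\ge1$ and
$a+b<r$. Let $m_*$ be the corresponding vector for $(g,g')$. Let $\mathcal S$ be the
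set of compactly supported step functions with rational breakpoints.

The point $m_*$ is interior to the convex hull of $m(\mathcal S)$. Otherwise a
separating functional gives a nonzero polynomial $q$ with $q(\cdot,0)=0$ and
$\E q(g,\sigma(g))\le\E q(g,g')$ for all $\sigma\in\mathcal S$. The supremum of the
left side is $\E\sup_yq(g,y)$. So $q(g,\cdot)$ is constant for almost every $g$, and
$q=0$, a contradiction.

Hence there are $\sigma_1,\dots,\sigma_J\in\mathcal S$, a closed ball $\mathcal B$
centered at $m_*$, and continuous convex weights $\lambda_j(x)$ such that
$x=\sum_j\lambda_j(x)m(\sigma_j)$ on $\mathcal B$. Let $h$ be a multiple of the
denominators of all breakpoints. Divide each cell $[l/h,(l+1)/h]$ into $J$ intervals
in the proportions $\lambda_j(x)$. On the $j$th interval $I$, set
\[
\sigma^x(y)=\sigma_j(y)\min\{1,h^2\operatorname{dist}(y,\partial I)\}.
\]
This function is continuous, piecewise linear and compactly supported. The vector
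$m(\sigma^x)$ is continuous in $x$, and tends to $x$ uniformly as $h\to\infty$. For
large $h$, the map $x\mapsto m_*+x-m(\sigma^x)$ sends $\mathcal B$ into itself.
Brouwer's theorem gives a fixed point, at which $m(\sigma^x)=m_*$.
\end{proof}

We used the matrix Hoeffding inequality in the following form. It follows from
\cite[Theorem~1.3]{Tropp} by Hermitian dilation and integration of the tail.

\begin{thm}\label{thm:tropp}
Let $A_1,\dots,A_s$ be independent complex random matrices with at most $N$ rows and
columns, and with $\nor{A_j}\le R$. For an absolute constant $C$,
\[
\E\Bigl\|\frac1s\sum_{j=1}^s(A_j-\E A_j)\Bigr\|\le CR\sqrt{\frac{\log(2N)}s}.
\]
\end{thm}

\end{document}
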